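# SPATIAL QUANTILES, RANDOM HYPERPLANES AND MAJORIZATION

Claude

*Autonomous unpublished manuscript*

On the line, the quantile of $P$ at a uniform random level has law $P$, and the $L_p$ distance between two quantile functions is the Wasserstein distance $W_p$. We find what replaces these facts for spatial quantiles in $\mathbb R^d$, $d\ge2$. For every $P$, the spatial quantile at a level uniform in the unit ball is distributed as the common point of $d$ random hyperplanes through independent observations. If $X-X'$ is integrable, the difference of the quantile functions of $X$ and $X'$ is dominated in convex order by the quantile function of $X-X'$. The quantile function is a Lipschitz function of $P$, from $W_p$ to $L_p$, exactly when $1\le p<2$. We compute the best constant, which is $d$ for $p=1$. Finally, the empirical spatial quantile process converges weakly in $L_1$ of the whole ball if and only if $\int_0^\infty P\{|x|>r\}^{1/2}dr<\infty$. In contrast with dimension one, no regularity of $P$ is needed.

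*Key words and phrases.* Spatial quantiles, M-quantiles, L-estimators, convex order, Wasserstein distance, zonoid, quantile process.

## 1. Introduction

The spatial quantile $Q_P(t)$ of a probability measure $P$ on $\mathbb R^d$, at a level $t$ in the open unit ball $B_d$, minimizes $f_P(s)-\langle s,t\rangle$, where
$$f_P(s):=\int(|s-x|-|x|)P(dx).$$
See Chaudhuri (1996) and Koltchinskii (1997) ([K]). The minimizer is unique for almost every $t$. Let $\lambda$ be normalized Lebesgue measure on $B_d$, let $U$ have law $\lambda$, and let $\|\cdot\|_p$ be the norm of $L_p(\lambda)$. For $d=1$,
$$Q_P(U)\sim P\qquad\text{and}\qquad\|Q_P-Q_{P'}\|_p=W_p(P,P').\tag{1.1}$$

The L-parameters of [K] are integrals of functions of $Q_P$ over levels. It is therefore natural to ask what remains of (1.1) when $d\ge2$. What is the law of $Q_P(U)$, and how far can $Q_P(U)$ move when $P$ moves?

At a fixed level there is no uniform modulus of continuity. The spatial median of the four points $(0,\pm\delta)$, $(1,\pm\delta)$ is $(1/2,0)$. If the last two are moved to $(1,\pm2\delta)$, it becomes $(1/3,0)$, however small $\delta$ is. This instability is well known [see Durocher and Kirkpatrick (2009)]. Related work falls into three groups.

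1. Theorem 5.7 of [K] gives weak convergence of the empirical quantile process on compact sets of levels, for nonatomic $P$ with a smooth spatial distribution function. Expansions at a fixed level were extended by Chakraborty and Chaudhuri (2014), Konen and Paindaveine (2022) and Romon (2022). Gnettner, Yeon and Kokoszka (2026) treat the distribution function rather than its inverse. Near the boundary of the ball, $Q_P$ is typically unbounded, even if $P$ has bounded support [Girard and Stupfler (2017)].
2. Quantiles defined by optimal transport have the first property in (1.1) by construction; Hallin and Konen (2024) compare them with spatial quantiles. Their uniform stability estimates are of Hölder type [Delalande and Mérigot (2023), OpenAI (2026)].
3. For $d=1$, del Barrio, Giné and Matrán (1999) found the tail condition under which the $L_1$ norm of the quantile process is stochastically bounded. Beare and Kaji (2026) showed that the process converges in $L_1$ if and only if, in addition, the quantile function is locally absolutely continuous.

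We show that for every $P$ the vector $Q_P(U)$ has the law of $\sum_{i=1}^d\Pi_iX_i$. Here the $X_i$ are i.i.d. with law $P$, and the $\Pi_i$ are random projections whose law does not involve $P$. Our main result is the majorization
$$Q_X(U)-Q_{X'}(U)\ \le_{\rm cx}\ Q_{X-X'}(U)\qquad\text{whenever }\mathbb E|X-X'|<\infty,\tag{1.2}$$
where $Q_X$ is the quantile function of the law of $X$. It gives, for all $P$ and $P'$,
$$\|Q_P-Q_{P'}\|_1\le d\,W_1(P,P'),$$
and the constant cannot be improved. We know of no earlier Lipschitz bound for spatial quantile functions that holds for all distributions.

Section 2 obtains the representation and (1.2) for a class of M-quantiles that also contains the regression M-quantiles of [K]. Section 3 finds the sharp bounds for convex costs, and Section 4 treats L-parameters. Section 5 shows that, for $d\ge2$, a tail condition alone is necessary and sufficient for the central limit theorem in $L_1(\lambda)$. Notation and proofs are in the Appendix.

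Several ingredients are classical. Theorem 2.1(i) is a probabilistic form of the determinantal formulas for zonoids [Schneider (2014), Section 5.3]. For finite designs it amounts to the tiling of a zonotope by parallelotopes [Shephard (1974)], which Gautier, Bardenet and Valko (2017) used for sampling. For $d=1$, (1.2) is the rearrangement inequality associated with Lorentz and Shimogaki (1968). Its analogue for eigenvalues is Lidskii's theorem, and differentiating along a segment is a standard way to prove that theorem [see Bhatia (1997)]. We control the derivative by the formula of Jacobi (1841), which writes a least squares solution as an average of exact fits.

## 2. M-quantiles at a random level

Let $A$ be a random vector in $\mathbb R^k$ with $\mathbb E|A|<\infty$, not concentrated on a proper linear subspace. Given a real random variable $Y$ on the same space, define
$$f(s):=\mathbb E\big(|\langle A,s\rangle-Y|-|Y|\big),\qquad B_A:=\{t:\langle t,v\rangle<\mathbb E|\langle A,v\rangle|\text{ for all }v\ne0\}.$$
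The set $B_A$ is open, bounded and convex, and it does not depend on $Y$. For $t\in B_A$, the minimizers of $f(s)-\langle s,t\rangle$ form the nonempty set $\partial f^*(t)$ ([K], Section 2.1). Thus the M-quantile function $Q_Y:=\nabla f^*$ is defined almost everywhere in $B_A$.

Take $k$ independent copies $(A_i,Y_i)$ of $(A,Y)$. Let $\mathbf A$ be the matrix with rows $A_i$, and let $\mathbf Y:=(Y_1,\dots,Y_k)$. Denote by $\Pr^\circ$ the probability whose density with respect to $\Pr$ is proportional to $|\det\mathbf A|$.

**THEOREM 2.1.** *Let $U$ be uniform in $B_A$.*

(i) *The law of $Q_Y(U)$ is that of $\mathbf A^{-1}\mathbf Y$ under $\Pr^\circ$.*

(ii) *If $\mathbb E|Y'-Y|<\infty$, then $Q_{Y'}(U)-Q_Y(U)\le_{\rm cx}Q_{Y'-Y}(U)$.*

From now on $d\ge2$. Let $\sigma$ be the uniform distribution on $S^{d-1}$, and put
$$c_p:=\int|\theta^{(1)}|^p\sigma(d\theta)=\frac{\Gamma(d/2)\,\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma((d+p)/2)}\qquad\text{for }p>-1.$$
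For $p\le-1$ the integral is infinite.

**EXAMPLE 2.2.** Let $\theta\sim\sigma$ and $X\sim P$ be independent, and take $A=\theta/c_1$ and $Y=\langle A,X\rangle$. Since $\mathbb E|\langle A,x\rangle|=|x|$, we have $f=f_P$, $B_A=B_d$ and $Q_Y=Q_P$.

To write out Theorem 2.1 in this case, let the *frame* $(\theta_1,\dots,\theta_d)$ have density proportional to $|\det(\theta_1,\dots,\theta_d)|$ with respect to $\sigma^{\otimes d}$. Let $X_1,\dots,X_d$ be i.i.d. with law $P$ and independent of the frame. The hyperplanes $\{s:\langle\theta_i,s-X_i\rangle=0\}$ meet at the point
$$S_P=\sum_{i=1}^d\Pi_iX_i,\qquad\text{where }\ \Pi_ix:=\frac{\langle\theta_i,x\rangle}{\langle\theta_i,v_i\rangle}\,v_i.$$
Here $v_i$ is a unit vector, with a random sign, orthogonal to all $\theta_j$ with $j\neq i$. The projections $\Pi_i$ are exchangeable and sum to the identity.

The determinant factors as $|\langle\theta_1,v_1\rangle|$ times the volume spanned by the other vectors. By rotation invariance, $(\theta_1,v_1)$ therefore has density $|\langle\theta,v\rangle|/c_1$ with respect to $\sigma\otimes\sigma$. Consequently,
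$$\mathbb E|\Pi_1x|^p=\frac{c_p\,c_{1-p}}{c_1}\,|x|^p\qquad\text{for }p>0,\ x\ne0.\tag{2.1}$$

**COROLLARY 2.3.** *For every $P$, $Q_P(U)$ and $S_P$ have the same law. This law is the sum of $\sum_xP\{x\}^d\delta_x$ and an absolutely continuous measure. Moreover, (1.2) holds.*

Let $u(x):=x/|x|$, with $u(0):=0$, and let $F_P(s):=\int u(s-x)P(dx)$ be the spatial distribution function. For nonatomic $P$, $F_P\circ Q_P$ is the identity. Hence $F_P(S_P)$ is exactly uniform in the ball, for every such $P$.

**EXAMPLE 2.4.** Consider the multiresponse regression of [K], Section 4.3, with covariate $X\in\mathbb R^m$, response $Y\in\mathbb R^d$ and kernel $|Sx-y|-|y|$. Suppose that $X$ is integrable and not concentrated on a proper subspace. Theorem 2.1 applies with $k=md$, design $\theta\otimes X/c_1$ and response $\langle\theta,Y\rangle/c_1$. The set $B_A$ is then the full $md$-dimensional set of levels denoted by $B_R$ in [K]. The M-quantile at a uniform level of this set is distributed as an exact fit to $md$ randomly projected observations, sampled with determinant weights.

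## 3. Concavity and Wasserstein distances

For a convex function $\phi:\mathbb R^d\to\mathbb R$, define
$$\Psi_\phi(P):=\int\phi(Q_P)\,d\lambda,\qquad\hat\phi(x):=d\cdot\mathbb E\phi(\Pi_1x).$$
On the line, $\Psi_\phi$ is linear in $P$. In higher dimensions it is concave, a property akin to the Alexandrov–Fenchel inequality.

**THEOREM 3.1.** *On the distributions with finite first moment, $\Psi_\phi$ is concave and $\Psi_\phi(P)\ge\int\phi\,dP$. If $\phi(0)=0$, then also $\Psi_\phi(P)\le\int\hat\phi\,dP$.*

In particular, $X\le_{\rm cx}Q_X(U)$ for every integrable $X$. The upper bound, combined with (1.2), gives the counterpart of the second identity in (1.1).

**THEOREM 3.2.** *Let $P$ and $P'$ be probability measures on $\mathbb R^d$.*

(i) *Let $\phi\ge0$ be convex with $\phi(0)=0$. If $X\sim P$, $X'\sim P'$ and $\mathbb E|X-X'|<\infty$, then*
$$\int\phi(Q_P-Q_{P'})\,d\lambda\le\mathbb E\hat\phi(X-X').$$
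*Among the cost functions that vanish at $0$ and satisfy this bound for all such pairs, $\hat\phi$ is the smallest.*

(ii) *For $1\le p<2$,*
$$\|Q_P-Q_{P'}\|_p\le\Big(\frac{d\,c_p\,c_{1-p}}{c_1}\Big)^{1/p}W_p(P,P'),$$
*and the constant is the best possible. For $p\ge2$ no finite constant works.*

(iii) *With $P_\theta$ denoting the law of $\langle\theta,X\rangle$,*
$$\|Q_P-Q_{P'}\|_1\le\frac d{c_1}\int W_1(P_\theta,P'_\theta)\,\sigma(d\theta),$$
*and the constant is the best possible.*

For instance, in $\mathbb R^3$ the $p$th power of the constant in (ii) is $6/((p+1)(2-p))$. The integral in (iii) is the sliced Wasserstein distance. It is at most $c_1W_1(P,P')$, and it can be much smaller.

## 4. L-parameters and L-estimators

Following [K], Section 4.1, consider
$$L(P):=\int_{B_d}h(Q_P(t))\,m(t)\,\lambda(dt),$$
where $h$ is a vector-valued Borel function and $m$ is a bounded Borel weight. Let $P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $P$. The next statement follows at once from Corollary 2.3, the identity $\sum\Pi_i=\mathbf I_d$ and Theorem 3.2.

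**COROLLARY 4.1.** (i) *If $P$ has a finite first moment, then $\int Q_P\,d\lambda=\int x\,P(dx)$.*

(ii) *If $m\equiv1$ and $h$ is bounded, then $L(P_n)$ is a V-statistic of degree $d$:*
$$L(P_n)=n^{-d}\sum_{i_1,\dots,i_d}K_h(X_{i_1},\dots,X_{i_d}),\qquad K_h(x_1,\dots,x_d):=\mathbb Eh\Big(\sum_i\Pi_ix_i\Big).$$
*Likewise, $L(P)=\int K_h\,dP^{\otimes d}$.*

(iii) *If $h$ is Lipschitz and $P,P'$ have finite first moments, then*
$$|L(P)-L(P')|\le d\,\mathrm{Lip}(h)\,\|m\|_\infty\,W_1(P,P').$$

The trimmed means proposed in [K] average $Q_P$ over the balls $B(0,r)$. When first moments are finite, they tend to the mean as $r\to1$. Unlike the spatial median, each of them is a Lipschitz function of the data.

## 5. Asymptotics of empirical spatial quantiles on the whole ball

Define
$$\zeta_n:=n^{1/2}(Q_{P_n}-Q_P),\qquad\Lambda(P):=\int_0^\infty P\{x:|x|>r\}^{1/2}\,dr.$$
The quantity $\Lambda(P)$ is finite if $P$ has a moment of some order greater than two.

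**THEOREM 5.1.** *For all $P$ and all $n$, $\mathbb E\|\zeta_n\|_1\le5d\,\Lambda(P)$.*

This bound does not deteriorate as $P$ approaches a line. To describe the limit of $\zeta_n$, put
$$J_P(s):=\int\frac{\mathbf I_d-u(s-x)\otimes u(s-x)}{|s-x|}\,P(dx).$$
With $s=Q_P(t)$, let
$$\psi(x,t):=\begin{cases}-J_P(s)^{-1}\big(u(s-x)-t\big),&\text{if }P\{s\}=0,\\0,&\text{if }P\{s\}>0.\end{cases}$$
We shall see that $\psi$ is well defined for almost every $t$.

**THEOREM 5.2.** *For any probability measure $P$ on $\mathbb R^d$, $d\ge2$, the following are equivalent:*

(i) *$\Lambda(P)<\infty$;*

(ii) *$\|\zeta_n\|_1$ is bounded in probability;*

(iii) *$\zeta_n$ converges weakly in $L_1(\lambda)$ to a centered Gaussian element.*

*Under these conditions,*
$$\mathbb E\Big\|\zeta_n-n^{-1/2}\sum_{i=1}^n\psi(X_i,\cdot)\Big\|_1\to0.\tag{5.1}$$

Discrete, singular and collinear distributions are all included. For example, the quantile process of a Bernoulli law does not converge in $L_1$ on the line [Beare and Kaji (2026)]. It does converge when the same law is regarded as a distribution in the plane.

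**COROLLARY 5.3.** *Suppose that $\Lambda(P)<\infty$, $h$ is Lipschitz and $m$ is bounded. Then*
$$n^{1/2}(L(P_n)-L(P))=n^{-1/2}\sum_{i=1}^n\int h'(Q_P(t))\,\psi(X_i,t)\,m(t)\,\lambda(dt)+o_p(1),$$
*where the integrand is $0$ if $Q_P(t)$ is an atom. The summands are centered and square integrable, so $L(P_n)$ is asymptotically normal.*

Theorem 4.2 of [K] requires a bounded density, a continuously differentiable $h$ and trimming. Corollary 5.3 needs none of these, at the price of the tail condition and a bounded weight density.

## APPENDIX

**Notation.** For integrable random vectors, $\xi\le_{\rm cx}\eta$ means that $\mathbb E\phi(\xi)\le\mathbb E\phi(\eta)$ for all real convex $\phi$. The distance $W_p(P,P')\in[0,\infty]$ is the infimum of $(\mathbb E|X-X'|^p)^{1/p}$ over all couplings. The distribution function of $P_\theta$ is $H_\theta$. We write $a\otimes b$ for the matrix $ab^T$, $\operatorname{adj}$ for the adjugate, $f^*$ for the convex conjugate and $\mathbb E^\circ$ for expectation under $\Pr^\circ$.

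**Facts on convexity and determinants.** If convex functions converge pointwise on an open convex set to a finite limit, their subgradients converge wherever the limit is differentiable [Rockafellar (1970), Theorem 24.5]. Conjugation does not increase the uniform distance. Hence uniform convergence of objective functions implies almost everywhere convergence of M-quantile functions.

The subdifferential $\partial f_P(s)$ is the closed ball with center $F_P(s)$ and radius $P\{s\}$ ([K], Section 2).

If $(a_i,a_i')$ are i.i.d. pairs of vectors in $\mathbb R^k$ with $\mathbb E|a_1||a_1'|<\infty$, expansion of the determinants gives the Cauchy–Binet formula
$$k!\,\det\mathbb E(a_1\otimes a_1')=\mathbb E\big[\det(a_1,\dots,a_k)\det(a_1',\dots,a_k')\big].\tag{A.1}$$

**Facts on weak convergence.** We use three known results.

(a) Let $\Phi_n$ be random convex functions such that $\Phi_n(y)=\langle\xi_n,y\rangle+\frac12\langle Jy,y\rangle+o_p(1)$ for each $y$, where $\xi_n=O_p(1)$ and $J$ is symmetric and positive definite. Then their minimizers are $-J^{-1}\xi_n+o_p(1)$ [Hjort and Pollard (1993), Basic Corollary].

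(b) A centered, jointly measurable process $\xi$ with $\int(\mathbb E|\xi(t)|^2)^{1/2}\lambda(dt)<\infty$ satisfies the central limit theorem in $L_1(\lambda)$ [Ledoux and Talagrand (1991), Chapter 10].

(c) Let $K$ be a bounded symmetric kernel of degree $d$, and let $K_1(x):=\mathbb EK(x,X_2,\dots,X_d)$. Then [Hoeffding (1948)]
$$\int K\,dP_n^{\otimes d}-\int K\,dP^{\otimes d}=d\cdot\int K_1\,d(P_n-P)+o_p(n^{-1/2}).$$

**Proofs of the main results.**

**PROOF OF THEOREM 2.1.** Put $D:=Y'-Y$; for (i), take $D=0$. Replace $\Pr$ by the probability with density $|A|/\mathbb E|A|$, and divide $A,Y,D$ by $|A|$. This divides $f$ and $B_A$ by $\mathbb E|A|$ and changes none of the laws in the statement. We may thus assume that $|A|=1$. By Cramer's rule, $|\det\mathbf A|\,|\mathbf A^{-1}\mathbf D|\le\sum|D_i|$, so $\mathbf A^{-1}\mathbf D$ is $\Pr^\circ$-integrable.

Fix $\varepsilon>0$. Let $N$ be an independent standard normal variable, and let $\gamma$ be the density of $\varepsilon N$. For $0\le\tau\le1$, let $F_\tau$ be the gradient of the objective function for the response $Y+\tau D+\varepsilon N$. Write
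$$w:=\gamma(\langle A,s\rangle-Y-\tau D).$$
Since $\gamma$ is bounded and continuous, $F_\tau(s)$ is continuously differentiable in $(\tau,s)$, with
$$F_\tau'(s)=2\,\mathbb E[wA\otimes A],\qquad\partial_\tau F_\tau(s)=-2\,\mathbb E[wDA].$$
The matrix $F'_\tau(s)$ is positive definite, $F_\tau$ takes values in $B_A$, and every point of $B_A$ is attained. So $F_\tau$ is a diffeomorphism of $\mathbb R^k$ onto $B_A$. By the implicit function theorem, its inverse $Q_\tau$ satisfies
$$\partial_\tau Q_\tau(t)=V_\tau(Q_\tau(t)),\qquad V_\tau(s):=\big(\mathbb E[wA\otimes A]\big)^{-1}\mathbb E[wDA].\tag{A.2}$$

Apply (A.1) with $a=wA$ and $a'=A$. Then apply it with one coordinate of $a'$ replaced by $D$, and use Cramer's rule on both sides. We obtain
$$k!\,2^{-k}\det F_\tau'(s)=\mathbb E\big[w_1\cdots w_k(\det\mathbf A)^2\big],\tag{A.3}$$
$$k!\,2^{-k}\det F_\tau'(s)\,V_\tau(s)=\mathbb E\big[w_1\cdots w_k(\det\mathbf A)^2\mathbf A^{-1}\mathbf D\big],\tag{A.4}$$
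where singular matrices $\mathbf A$ contribute zero.

Let $S_\tau:=\mathbf A^{-1}(\mathbf Y+\tau\mathbf D+\varepsilon\mathbf N)$. Given $(\mathbf A,\mathbf Y,\mathbf D)$, its density at $s$ is $|\det\mathbf A|\,w_1\cdots w_k$. By (A.3), its density under $\Pr^\circ$ is proportional to $\det F'_\tau$. By a change of variables, so is the density of $Q_\tau(U)$. Together with (A.4), this gives
$$Q_\tau(U)\sim S_\tau,\qquad V_\tau(S_\tau)=\mathbb E^\circ[\mathbf A^{-1}\mathbf D\mid S_\tau].\tag{A.5}$$
For convex $\phi\ge0$, (A.2), (A.5) and two applications of Jensen's inequality yield
$$\mathbb E\phi(Q_1(U)-Q_0(U))\le\int_0^1\mathbb E^\circ\phi(V_\tau(S_\tau))\,d\tau\le\mathbb E^\circ\phi(\mathbf A^{-1}\mathbf D).$$

Now let $\varepsilon\to0$. Up to an additive constant, the noise changes each objective function by at most $\varepsilon$. Hence $Q_0\to Q_Y$ and $Q_1\to Q_{Y'}$ almost everywhere. Since $S_0\to\mathbf A^{-1}\mathbf Y$, part (i) follows from (A.5).

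Fatou's lemma and part (i), applied to $D$, give the inequality in (ii) for $\phi\ge0$. In particular, $Q_{Y'}(U)-Q_Y(U)$ is integrable. For a general convex $\phi$, apply the inequality to $(\phi+M)_+$, subtract $M$ and let $M\to\infty$. □

**PROOF OF COROLLARY 2.3.** Only the decomposition of the law needs proof. The event $X_1=\dots=X_d$ contributes $\sum_xP\{x\}^d\delta_x$. Fix points $x_1,\dots,x_d$ that are not all equal, and regard $S=\sum\Pi_ix_i$ as a smooth function of the frame.

The equality $S=x_i$ forces $\langle\theta_j,x_i-x_j\rangle=0$ for all $j$, which has probability zero. Otherwise, $x_i-S$ is a nonzero tangent vector to the sphere at $\theta_i$. Differentiating the equations of the hyperplanes gives
$$\langle\theta_i,\dot S\rangle=\langle\dot\theta_i,x_i-S\rangle,\qquad1\le i\le d,$$
and the right-hand sides can be chosen freely. Thus $S$ is a submersion on an open set of full measure, and its law is absolutely continuous. □

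**PROOF OF THEOREM 3.1.** First let $\phi$ be smooth, convex and Lipschitz, and let $P_0,P_1$ be supported in $B(0,R)$. Put $\nu:=P_1-P_0$ and $P_\tau:=P_0+\tau\nu$. By Corollary 2.3, $\Psi_\phi(P_\tau)=\int K_\phi\,dP_\tau^{\otimes d}$ is a polynomial in $\tau$. Its second derivative is the integral, against a positive measure on $(\theta_i,x_i)_{i\ge3}$, of
$$I:=\iint|\Delta|\iint\phi(S)\,\nu(dx_1)\nu(dx_2)\,\sigma(d\theta_1)\sigma(d\theta_2).$$
Here the last $d-2$ hyperplanes meet in an affine plane $\mathcal M$, and $\Delta$ is the determinant of the projections of $\theta_1,\theta_2$ onto the direction space of $\mathcal M$. For $d=2$, $\mathcal M=\mathbb R^2$. We show that $I\le0$.

Let $\theta^\perp$ be the projection of $\theta$ turned through a positive right angle, and let $\phi''$ be the Hessian of the restriction of $\phi$ to $\mathcal M$. The function
$$\eta(\theta,b):=\nu\{x:\langle\theta,x\rangle\le b\}$$
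is bounded by $1$ in absolute value and vanishes for $|b|>R$.

For almost all $\theta_1,\theta_2$ we have $\Delta\ne0$. Then $b_i=\langle\theta_i,s\rangle$, $i=1,2$, are coordinates on $\mathcal M$, with
$$\partial s/\partial b_1=-\theta_2^\perp/\Delta,\qquad\partial s/\partial b_2=\theta_1^\perp/\Delta,\qquad db_1\,db_2=|\Delta|\,ds.$$
The point $S$ has coordinates $\langle\theta_i,x_i\rangle$. Integration by parts in $b_1$ and $b_2$ gives
$$|\Delta|\iint\phi(S)\,d\nu\,d\nu=-\int_{\mathcal M}\langle\phi''(s)\theta_1^\perp,\theta_2^\perp\rangle\,\eta(\theta_1,\langle\theta_1,s\rangle)\,\eta(\theta_2,\langle\theta_2,s\rangle)\,ds.$$
Integrating over $\theta_1$ and $\theta_2$, we get
$$I=-\int_{\mathcal M}\langle\phi''(s)y(s),y(s)\rangle\,ds\le0,\qquad y(s):=\int\theta^\perp\eta(\theta,\langle\theta,s\rangle)\,\sigma(d\theta).$$
To justify Fubini's theorem, note that $\sigma\{\theta:|\langle\theta,s\rangle|\le R\}=O((1+|s|)^{-1})$. By the divergence theorem, the integral of $\operatorname{tr}\phi''$ over a disc of radius $r$ is at most $2\pi r\,\mathrm{Lip}(\phi)$. Summation over dyadic annuli gives $\int_{\mathcal M}(1+|s|)^{-2}\operatorname{tr}\phi''\,ds<\infty$, which suffices.

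By (2.1), $|\Psi_\phi(P)-\Psi_\phi(P')|\le d\,\mathrm{Lip}(\phi)W_1(P,P')$. Concavity therefore extends to all distributions with finite first moment. By mollification, it extends to all Lipschitz convex $\phi$.

Since $\Psi_\phi(\delta_x)=\phi(x)$, concavity gives $\Psi_\phi(P)\ge\int\phi\,dP$ for finitely supported $P$, and the general case follows by continuity. If $\phi(0)=0$, the concave polynomial $\tau\mapsto\Psi_\phi((1-\tau)\delta_0+\tau P)$ vanishes at $0$ and has derivative $\int\hat\phi\,dP$ there. This gives the upper bound.

Finally, every convex $\phi$ is an increasing limit of Lipschitz convex functions that agree with it at $0$. All three assertions pass to the limit by monotone convergence. □

**PROOF OF THEOREM 3.2.** The inequality in (i) follows from (1.2) and Theorem 3.1, applied to the law of $X-X'$. Taking $\phi=|\cdot|^p$ and using (2.1), we get the inequality in (ii).

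For (iii), we may assume that the right-hand side is finite. Let $q_\theta,q'_\theta$ be the usual quantile functions of $P_\theta,P'_\theta$, and let $\xi$ be uniform in $(0,1)$ and independent of $\theta$. With $A=\theta/c_1$, the responses $q_\theta(\xi)/c_1$ and $q'_\theta(\xi)/c_1$ have M-quantile functions $Q_P$ and $Q_{P'}$. The $i$th column of $\mathbf A^{-1}$ is $c_1v_i/\langle\theta_i,v_i\rangle$. Theorem 2.1 and the triangle inequality give
$$\|Q_P-Q_{P'}\|_1\le d\cdot\mathbb E^\circ\frac{|q_{\theta_1}(\xi_1)-q'_{\theta_1}(\xi_1)|}{|\langle\theta_1,v_1\rangle|}=\frac d{c_1}\int W_1(P_\theta,P'_\theta)\,\sigma(d\theta).$$

For sharpness, take $P'=\delta_0$ and $P=(1-\varepsilon)\delta_0+\varepsilon\delta_x$. Keeping only the event that exactly one of $X_1,\dots,X_d$ equals $x$, we find
$$\int\phi(Q_P-Q_{P'})\,d\lambda=\mathbb E\phi(S_P)\ge\varepsilon(1-\varepsilon)^{d-1}\hat\phi(x).$$
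For this pair, a cost $\chi$ with $\chi(0)=0$ has expectation $\varepsilon\chi(x)$, and the sliced distance is $\varepsilon c_1|x|$. Letting $\varepsilon\to0$ proves all the optimality claims. If $\phi=|\cdot|^p$ with $p\ge2$ and $x\neq0$, the left-hand side is infinite by (2.1). □

**PROOF OF THEOREM 5.1.** Put
$$\beta(P):=\frac1{c_1}\int\!\!\int_{\mathbb R}\big(H_\theta(b)(1-H_\theta(b))\big)^{1/2}\,db\,\sigma(d\theta).$$
On the line, $W_1$ is the $L_1$ distance between distribution functions. Theorem 3.2(iii) and the Cauchy–Schwarz inequality therefore give $\mathbb E\|\zeta_n\|_1\le d\,\beta(P)$. Splitting the inner integral at $0$ and using concavity of the square root, we have
$$c_1\beta(P)\le\sqrt2\int_0^\infty\Pr\{|\langle\theta,X\rangle|>r\}^{1/2}\,dr,$$
where $\theta\sim\sigma$ is independent of $X$.

Let $\kappa:=c_4^{1/4}$ and $k_r(y):=\min(1,\kappa^2y^2/r^2)$. By the inequalities of Markov and Minkowski,
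$$\Pr\{|\langle\theta,X\rangle|>r\}^{1/2}\le\big(\mathbb Ek_r(|X|)^2\big)^{1/2}\le\int_0^\infty k_r'(y)\,P\{|x|>y\}^{1/2}\,dy.$$
Now $\int_0^\infty k'_r(y)\,dr=2\kappa$, $c_4\le3/d^2$ and $c_1\ge(2/(\pi d))^{1/2}$. Hence
$$\beta(P)\le2\sqrt\pi\,3^{1/4}\Lambda(P)\le5\Lambda(P).\qquad\square$$

For Theorem 5.2 we need uniform integrability of $\zeta_n$, which we obtain by restricting $F_P$ to lines. For a line $\ell=\{z+rv:r\in\mathbb R\}$ with $|v|=1$, define
$$G_P^\ell(r):=\frac{1+\langle F_P(z+rv),v\rangle}2,\qquad g_P^\ell(r):=\frac12\int_{x\notin\ell}\frac{\operatorname{dist}(x,\ell)^2}{|z+rv-x|^3}\,P(dx).$$
Since $u(x)=c_1^{-1}\int\theta\operatorname{sign}\langle\theta,x\rangle\,\sigma(d\theta)$, we have, for all but countably many $r$,
$$G_P^\ell(r)=\frac12+\frac1{c_1}\int\langle\theta,v\rangle H_\theta(\langle\theta,z+rv\rangle)\,\sigma(d\theta).\tag{A.6}$$
This is the distribution function of $\langle\theta,X-z\rangle/\langle\theta,v\rangle$ when $\theta$ has density $|\langle\theta,v\rangle|/c_1$.

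Let $\ell_P$ be the random line in which the first $d-1$ hyperplanes of Example 2.2 meet. By (A.6), given $\ell_P=\ell$, the position of $S_P$ on $\ell$ has distribution function $G_P^\ell$. If $P(\ell)=0$, direct differentiation shows that its density is $g_P^\ell$.

Let $a_\ell(r)$ be the standard deviation of $G^\ell_{\delta_X}(r)$ for $X\sim P$. From (A.6), Minkowski's inequality and the substitution $b=\langle\theta,z+rv\rangle$, we get for every line
$$\int|G_P^\ell-G_{P'}^\ell|\,dr\le W_1(P,P'),\qquad\int a_\ell(r)\,dr\le\beta(P).\tag{A.7}$$

**LEMMA A.1.** *Let $P_0,P_1$ have finite first moments, let $P_\tau:=(1-\tau)P_0+\tau P_1$, and let $M>0$. Then*
$$\int(|Q_{P_1}-Q_{P_0}|-M)_+\,d\lambda\le\int_0^1\mathbb ER_\tau(\ell_{P_\tau})\,d\tau,$$
*where*
$$R_\tau(\ell):=\int_{\mathbb R}\big(d\cdot|G^\ell_{P_1}-G^\ell_{P_0}|-M(1-\tau)g^\ell_{P_0}\big)_+\,dr.$$

**PROOF.** Suppose first that both measures have been convolved with $N(0,\varepsilon^2\mathbf I_d)$. Then the proof of Theorem 2.1 shows that $F_\tau:=F_{P_\tau}$ is a diffeomorphism onto $B_d$. Since $F_\tau$ is affine in $\tau$,
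$$\partial_\tau Q_{P_\tau}=-\big[(F_\tau')^{-1}(F_1-F_0)\big]\circ Q_{P_\tau}.\tag{A.8}$$

Write $S=S_{P_\tau}$ and $\ell=\ell_{P_\tau}$. Fix $s$, and let $\omega(\theta)$ be the density of the $\theta$-projection of $P_\tau$ at $\langle\theta,s\rangle$. Then $F'_\tau(s)=2T/c_1$, where $T:=\int\omega(\theta)\,\theta\otimes\theta\,\sigma(d\theta)$.

Let $e$ be the vector product of $\theta_1,\dots,\theta_{d-1}$, so that $\ell$ has direction $v=e/|e|$. Given $S=s$, the frame has density
$$\frac{\langle e,\theta_d\rangle^2\,\omega(\theta_1)\cdots\omega(\theta_d)}{d!\,\det T}.$$
Integration over $\theta_d$ turns $\langle e,\theta_d\rangle^2\omega(\theta_d)$ into $\langle Te,e\rangle$. Formula (A.1), applied to minors of order $d-1$, gives
$$\int e\otimes e\,\prod_{i<d}\omega(\theta_i)\sigma(d\theta_i)=(d-1)!\,\operatorname{adj}T.$$
It follows that
$$F'_\tau(S)^{-1}=d\cdot\mathbb E\Big[\frac{v\otimes v}{\langle F'_\tau(S)v,v\rangle}\,\Big|\,S\Big].$$

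Let $\rho$ be the position of $S$ on $\ell$. By (A.8), $\partial_\tau Q_{P_\tau}(U)$ is distributed as
$$-d\cdot\mathbb E\Big[\frac{G_{P_1}^\ell(\rho)-G_{P_0}^\ell(\rho)}{g_{P_\tau}^\ell(\rho)}\,v\,\Big|\,S\Big].$$
Given $\ell$, the variable $\rho$ has density $g^\ell_{P_\tau}\ge(1-\tau)g^\ell_{P_0}$. Jensen's inequality thus gives
$$\int(|\partial_\tau Q_{P_\tau}|-M)_+\,d\lambda\le\mathbb ER_\tau(\ell).$$
Another application of Jensen's inequality, in $\tau$, proves the lemma in the smooth case.

In general, apply this case to the convolved measures and let $\varepsilon\to0$. Fatou's lemma handles the left-hand side. On the right, realize the line for the convolved measure as $\ell+\varepsilon y$. Here $\ell=\ell_{P_\tau}$ and $y=\sum_{i<d}\Pi_iN_i$, with independent standard normal vectors $N_i$.

For fixed $\ell$ and $y$, the functions $G$ and $g$ on the shifted line are those of the law of $X+\varepsilon(N-y)$ on $\ell$, where $X\sim P_j$. By (A.7), the differences between these functions $G$ and $G_{P_j}^\ell$ tend to $0$ in $L_1(dr)$. By Fatou's lemma, the lower limit of the functions $g$ is at least $g^\ell_{P_j}$. So the upper limit of the inner integral is at most $R_\tau(\ell)$. All inner integrals are bounded by $d\,W_1(P_0,P_1)$, and the reverse Fatou lemma completes the proof. □

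**PROOF OF THEOREM 5.2.** We may assume that $P$ is not a point mass. Then at most one line carries $P$. Clearly (iii) implies (ii). Steps 1–3 show that (i) implies (5.1) and (iii), and Step 4 shows that (ii) implies (i). Put $\tilde\zeta_n:=n^{-1/2}\sum_i\psi(X_i,\cdot)$.

*Step 1: for almost every $t$, $\zeta_n(t)-\tilde\zeta_n(t)\to0$ in probability.* Suppose that $s=Q_P(t)$ is an atom. Discarding countably many spheres, we have $|t-F_P(s)|<P\{s\}$. By the law of large numbers, the same inequality eventually holds for $P_n$, and then $\zeta_n(t)=0$.

For almost every other $t$, Corollary 2.3 shows that $s=Q_P(t)$ avoids any prescribed Lebesgue null set. As $d\ge2$, we may therefore assume that $\mathbb E|s-X|^{-1}<\infty$ and that no line through $s$ carries $P$. Then $J_P(s)$ is finite and positive definite, and $F_P(s)=t$. The remainder
$$r(x,y):=|s+y-x|-|s-x|-\langle u(s-x),y\rangle$$
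satisfies $0\le r(x,y)\le\min\{2|y|,\ |y|^2/(2|s-x|)\}$. This bound and dominated convergence give
$$\mathbb Er(X,y)=\tfrac12\langle J_P(s)y,y\rangle+o(|y|^2),\qquad\mathbb Er(X,y)^2=O(|y|^3).$$
Fact (a) now applies to
$$\Phi_n(y):=n^{-1/2}\sum_i\langle u(s-X_i)-t,y\rangle+\sum_ir(X_i,n^{-1/2}y),$$
which is minimized by $\zeta_n(t)$.

*Step 2: $\zeta_n$ is uniformly integrable for $\Pr\otimes\lambda$.* Apply Lemma A.1 to $P$ and $P_n$ with threshold $Mn^{-1/2}$. With $\xi_j^\ell:=G^\ell_{\delta_{X_j}}-G_P^\ell$, we get
$$\mathbb E\int(|\zeta_n|-M)_+d\lambda\le\int_0^1\mathbb E\int\Big(d\cdot\Big|n^{-1/2}\sum_j\xi_j^\ell\Big|-M(1-\tau)g_P^\ell\Big)_+dr\,d\tau.$$
Each of the $d-1$ points that define $\ell$ is, with probability $1-\tau$, a new draw from $P$. Otherwise it is a sample point with a uniformly chosen index. Condition on which alternative occurs for each point, and on the chosen indices.

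By (A.7), the terms $\xi_j^\ell$ with a chosen index contribute at most $2d^2n^{-1/2}\mathbb E|X|$. Given $\ell$, the remaining terms are independent and centered, with standard deviation $a_\ell(r)$. The probability that an index is chosen twice is at most $d^2/n$, so by (A.7) their contribution on this event is at most $d^3\beta(P)/n$. If no index is repeated, $\ell$ has the law of $\ell_P$. Using $(x-y)_+\le\min\{x,x^2/(4y)\}$, we obtain
$$\limsup_n\mathbb E\int(|\zeta_n|-M)_+d\lambda\le\int_0^1\mathbb E\int\min\Big\{d\,a_\ell,\ \frac{d^2a_\ell^2}{4M(1-\tau)g_P^\ell}\Big\}dr\,d\tau,$$
with $\ell=\ell_P$.

The direction of $\ell_P$ is uniform, so almost surely this line does not carry $P$. Then $g_P^\ell>0$ everywhere. By (A.7) and dominated convergence, the right-hand side tends to $0$ as $M\to\infty$. Each $\zeta_n$ is integrable by Theorem 5.1, and the claim follows.

*Step 3: convergence in $L_1$.* Let $a(t)^2:=\mathbb E|\psi(X,t)|^2$. By Step 1, $\zeta_n(t)$ converges in law to a centered normal vector with mean square $a(t)^2$. The expected length of such a vector is at least $(2/\pi)^{1/2}a(t)$. Fatou's lemma and Theorem 5.1 give $\int a\,d\lambda<\infty$.

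By fact (b), $\tilde\zeta_n$ has a Gaussian weak limit in $L_1(\lambda)$. Also,
$$\mathbb E(|\tilde\zeta_n(t)|-M)_+\le\min\{a(t),\ a(t)^2/(4M)\},$$
so $\tilde\zeta_n$ is uniformly integrable. By Step 1, $\zeta_n-\tilde\zeta_n\to0$ in $\Pr\otimes\lambda$-measure. Step 2 and Vitali's theorem give (5.1), and hence (iii).

*Step 4: necessity.* For $j\ge0$, put $h_j(s):=\min\{(|s|-2^j)_+,2^j\}$. Since $\sum_j|h_j(s)-h_j(s')|\le|s-s'|$,
$$\sum_{j\le q}n^{1/2}\Big|\int\big(h_j(Q_{P_n})-h_j(Q_P)\big)\,d\lambda\Big|\le\|\zeta_n\|_1\qquad\text{for every }q.$$
By Corollary 4.1(ii) and fact (c), the left-hand side converges in law to $T_q:=\sum_{j\le q}|N_j|$. Here the $N_j$ are centered and jointly normal. The standard deviation $b_j$ of $N_j$ is $d$ times that of $\mathbb E[h_j(S_P)\mid X_1]$.

Under (ii), the family $\{T_q\}$ is bounded in probability. We have $\mathbb ET_q=(2/\pi)^{1/2}\sum_{j\le q}b_j$ and $\mathbb ET_q^2\le(\sum_{j\le q}b_j)^2$. The Paley–Zygmund inequality gives $\Pr\{T_q\ge\mathbb ET_q/2\}\ge1/(2\pi)$. Hence $\sum_jb_j<\infty$.

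The law of $|\Pi_1x|/|x|$ does not depend on $x\neq0$ and has no atom at $0$. Choose $C$ such that $\Pr\{|\Pi_1x|\ge3|x|/C\}\ge3/4$. For large $j$, each of $|S_P|$ and $|\sum_{i\ge2}\Pi_iX_i|$ exceeds $2^j$ with probability at most $1/4$. For these $j$,
$$\mathbb Eh_j(S_P)\le2^{j-2},\qquad\mathbb E[h_j(S_P)\mid X_1=x]\ge2^{j-1}\quad\text{if }|x|\ge C2^j.$$
Therefore $b_j\ge2^{j-2}P\{|x|\ge C2^j\}^{1/2}$. Summability of these numbers is equivalent to (i). □

**PROOF OF COROLLARY 5.3.** By Rademacher's theorem and Corollary 2.3, $h$ is differentiable at $Q_P(t)$ for almost every $t$ such that $Q_P(t)$ is not an atom. Step 1 above then shows that
$$n^{1/2}\big(h(Q_{P_n})-h(Q_P)\big)-h'(Q_P)\tilde\zeta_n\to0$$
in $\Pr\otimes\lambda$-measure. This difference is bounded by $\mathrm{Lip}(h)(|\zeta_n|+|\tilde\zeta_n|)$, which is uniformly integrable. Multiplying by $m$ and integrating gives the expansion. Square integrability of the summands follows from $\int a\,d\lambda<\infty$ and Minkowski's inequality. □

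## REFERENCES

BEARE, B. K. and KAJI, T. (2026). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. *Bernoulli*, to appear. arXiv:2502.01254.

BHATIA, R. (1997). *Matrix Analysis*. Springer, New York.

CHAKRABORTY, A. and CHAUDHURI, P. (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. *Ann. Statist.* **42** 1203–1231.

CHAUDHURI, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* **91** 862–872.

DELALANDE, A. and MÉRIGOT, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* **172** 3321–3357.

DEL BARRIO, E., GINÉ, E. and MATRÁN, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

DUROCHER, S. and KIRKPATRICK, D. (2009). The projection median of a set of points. *Comput. Geom.* **42** 364–375.

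GAUTIER, G., BARDENET, R. and VALKO, M. (2017). Zonotope hit-and-run for efficient sampling from projection DPPs. In *Proc. 34th International Conference on Machine Learning*.

GIRARD, S. and STUPFLER, G. (2017). Intriguing properties of extreme geometric quantiles. *REVSTAT* **15** 107–139.

GNETTNER, F., YEON, H. and KOKOSZKA, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

HALLIN, M. and KONEN, D. (2024). Multivariate quantiles: geometric and measure-transportation-based contours. arXiv:2401.02499.

HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Preprint. arXiv:1107.3806.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

JACOBI, C. G. J. (1841). De formatione et proprietatibus determinantium. *J. Reine Angew. Math.* **22** 285–318.

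KOLTCHINSKII, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* **25** 435–477.

KONEN, D. and PAINDAVEINE, D. (2022). Multivariate ρ-quantiles: a spatial approach. *Bernoulli* **28** 1912–1934.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

LORENTZ, G. G. and SHIMOGAKI, T. (1968). Interpolation theorems for operators in function spaces. *J. Funct. Anal.* **2** 31–51.

OPENAI (2026). Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math.

ROCKAFELLAR, R. T. (1970). *Convex Analysis*. Princeton Univ. Press.

ROMON, G. (2022). Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces. Preprint.

SCHNEIDER, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press.

SHEPHARD, G. C. (1974). Combinatorial properties of associated zonotopes. *Canad. J. Math.* **26** 302–321.
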